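# Degree Swell Lives on the Singular Locus: Output-Sensitive Bounds for Stable Spans and Gröbner Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Border basis and Gröbner basis algorithms can pass through polynomials of much higher degree than their input and output. We bound this swell for ideals of any dimension over any field, with no assumption on solutions at infinity. Let a system in $n$ variables have degree at most $d$. Let its reduced Gröbner basis for a degree-compatible order have $s$ elements of degree at most $D$, and put $e=\max(d,2D)$. If the singular locus of the affine solution scheme has dimension $k$, the solving degree is at most
$$e+n^2d+\max(k-1,0)\,se .$$
For $k\le 1$ this is linear in the input and output degrees. The threshold is exact: for $k=2$ the solving degree can exceed $se/4$, which can be exponential in $n$. If the scheme is smooth, every member $h$ of the ideal is derivable in degree $\deg h+n^2d$. We deduce output-sensitive operation counts for Buchberger's algorithm with lowest-degree pair selection and tabulated reductions. The exponent is linear in the dimension of the ideal. Under the Exponential Time Hypothesis, such an exponent is needed even to verify a predicted basis over a finite prime field.

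## 1 Introduction

Most algebraic solvers for polynomial systems repeat two operations: they multiply known polynomials by variables, and they take linear combinations. Their cost is governed by the degree at which this process reaches a basis. For border bases this is the degree of the *computational universe* [3]. For Gröbner bases it is called the *solving degree* [8].

In the worst case this degree is doubly exponential in the number of variables, because the output itself can have such a degree [4, 5]. That does not tell us what happens when the output is small. For homogeneous systems, the solving degree equals the output degree. For inhomogeneous systems, cancellations in high degree can produce new polynomials of low degree, and the output degree is no longer a valid estimate [7, 8].

Small outputs are the setting of recent work on learning in computer algebra. Kera et al. [1, 2] generate instances *backward*: they sample a basis $G$ and conceal it as $F=AG$ for a polynomial matrix $A$. In [1], an oracle accelerates the stable-span computation that recovers $G$. That work is confined to zero-dimensional ideals, and it is motivated by the view that checking a predicted basis costs as much as computing it. This raises three questions. How deeply can a small basis be concealed? What changes in positive dimension? Is verification really as expensive as computation?

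**Contributions.** We answer these questions for degree-compatible term orders.

1. **A degree bound in every dimension.** The solving degree is at most $e+n^2d+\max(k-1,0)\,se$ (Theorem 3.1). For smooth schemes we obtain a bound that does not involve the output at all (Theorem 3.3).
2. **An exact threshold.** A backward transform with at most three entries per row forces solving degree above $se/4$ when $k=2$ (Theorem 4.1 and Corollary 4.2). Thus a bound polynomial in $n,d,D$ holds for $k\le1$ and fails for $k=2$.
3. **The cost of computing and verifying.** On $r$ input polynomials, a version of Buchberger's algorithm takes $r^{O(1)}(ne)^{O(n)}$ operations if $k\le1$. Otherwise there is an extra factor $s^{O(m)}$, where $m$ is the dimension of the ideal (Theorem 5.1). Under the Exponential Time Hypothesis (ETH), verification over $\mathbb F_p$ also needs an exponent linear in $m$ (Theorem 5.2).

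The main idea is to treat the part of the ideal not yet derived like a module. We construct low-degree polynomials that annihilate it and whose common zeros lie in the singular locus. If these zeros have dimension at most one, a Euclidean argument finishes the derivation, however large $s$ is. That argument loses an uncontrolled additive constant in the degree. The Frobenius map multiplies all relevant degrees by a prime power $q$ while leaving the constant fixed, and this removes the loss.

**Further related work.** Caminata and Gorla [8] showed that the solving degree is the maximum of $D$ and the last fall degree of [10]. They also bounded it, under a genericity assumption on the coordinates, by the regularity of the homogenized input [9]. The bounds of [11, 12, 13] use the degree of regularity, which is finite only for zero-dimensional systems without solutions at infinity. The general input-only bounds on Gröbner bases are doubly exponential in the dimension [6, 7].

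Bounds on static certificates $h=\sum b_if_i$ are exponential in $n$ even for the unit ideal, and necessarily so [14, 15]. Combining Cramer's rule with [15] gives a solving degree of roughly $(se)^n$. Membership in unmixed ideals is decidable in singly exponential time by other methods [16]. Linear regularity bounds are known for smooth *projective* varieties in characteristic zero [17]. Our hypotheses concern only the affine scheme.

Several ingredients come from commutative algebra. The contraction of degrees under Frobenius roots was used by Blickle, Mustață and Smith [19]. Lemma A.4 uses the element in Fedder's criterion [20], in the spirit of the linkage bounds of [22]. Lemma A.5 adapts the characteristic-$p$ proof of the Briançon–Skoda theorem [21].

## 2 Preliminaries

Let $K$ be a field, $R=K[x_1,\dots,x_n]$, and $R_{\le\ell}$ the space of polynomials of degree at most $\ell$. Fix a degree-compatible term order $\prec$, and write $\mathrm{LT}$ for leading terms and $a^+=\max(a,0)$. We use the following notation throughout.

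- $F=\{f_1,\dots,f_r\}$ is a nonempty set of nonzero polynomials of degree at most $d$, where $d\ge2$. It generates the ideal $I$.
- $G=\{g_1,\dots,g_s\}$ is the reduced Gröbner basis of $I$. Its largest degree is $D$, and $e=\max(d,2D)$.
- $X$ is the affine scheme defined by $I$ over $\overline K$. We put $m=\dim X$ and $k=\dim\operatorname{Sing}X$, with $\dim\emptyset=-1$.

A point $y\in X$ is smooth exactly when some elements of $F$ have independent differentials at $y$ and generate $I$ locally at $y$. In particular, nonreduced points are singular.

### 2.1 Defining stable spans

**Definition 2.1.** A subspace $V\subseteq R_{\le\ell}$ is *$\ell$-stable* if $x_iv\in V$ for all $i$ and all $v\in V$ with $\deg v<\ell$. Equivalently,
$$v\in V,\quad \deg h+\deg v\le\ell\quad\Longrightarrow\quad hv\in V. \tag{2.1}$$
Let $V_\ell(F)$ be the smallest $\ell$-stable space containing $F\cap R_{\le\ell}$. The *solving degree* $\operatorname{sd}(F)$ is the least $\ell$ for which $V_\ell(F)$ contains a Gröbner basis of $I$.

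This is the solving degree of [8, 12]. The space $V_\ell(F)$ consists of the polynomials with a degree-$\ell$ derivation in polynomial calculus [18], without Boolean axioms. By the division algorithm, $V_\ell(F)=I\cap R_{\le\ell}$ for all $\ell\ge\operatorname{sd}(F)$.

For example, take $F=\{x^2,\,xy-1\}$. Then $x=y\cdot x^2-x(xy-1)$ lies in $V_3(F)$, and hence so does $1=y\cdot x-(xy-1)$. A static certificate for $1$ needs degree four.

### 2.2 Computing stable spans

One computes $V_\ell(F)$ by alternating multiplication by variables with Gaussian elimination. For $\ell\ge d$, the $L$-stable span of [1, 3] in the universe of degree $\ell$ lies between $V_\ell(F)$ and $V_{\ell+1}(F)$. Our upper bounds therefore apply to that routine. An oracle only discards candidates, so our lower bounds apply, up to one degree, to every oracle.

## 3 Bounding the degree swell

All proofs for this section are in Appendix A. Put
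$$\rho=(n-1)d+(m-1)^+\,nd .$$
Since $m\le n-1$, we have $\rho\le n(n-1)d$.

### 3.1 Arbitrary ideals

**Theorem 3.1.** *Over any field, and for any degree-compatible order,*
$$\operatorname{sd}(F)\ \le\ \ell_0:=e+\rho+(k-1)^+\,se .$$

**Corollary 3.2.** *If $k\le1$, then $\operatorname{sd}(F)\le\max(d,2D)+n(n-1)d$. This applies whenever $X$ has dimension at most one, is a reduced surface, is a normal threefold, or has isolated singularities.*

### 3.2 Smooth schemes

For smooth schemes we can control each member of the ideal separately.

**Theorem 3.3.** *Suppose that $X$ is smooth or empty. Then every nonzero $h\in I$ lies in $V_{\deg h+n^2d}(F)$. In particular, $\operatorname{sd}(F)\le D+n^2d$.*

The scheme need not be equidimensional or a complete intersection. Its projective closure may be singular, and the homogenized equations may have extra components at infinity. The theorem determines the low-degree part of $I$ even when the full Gröbner basis has very large degree.

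## 4 Concealing a basis by a backward transform

The last term in Theorem 3.1 is necessary. We work in $K[x_1,x_2,y]$, where $y$ is a further tuple of variables. Proofs are in Appendix B.

**Theorem 4.1.** *Let $g_1,\dots,g_s\in K[y]$ be linearly independent forms of degree $D\ge1$, with $s\ge2$, and let $b\ge1$. Put $g_j=0$ for $j\notin\{1,\dots,s\}$, and let $F$ consist of*
$$f_i=x_1^b\,g_i+g_{i-1}+x_2^b\,g_{i-2},\qquad i=1,\dots,s+2 .$$
*Then $\langle F\rangle=\langle g_1,\dots,g_s\rangle$ and $\operatorname{sd}(F)>D+bs/2$.*

**Corollary 4.2.** *Let $K$ be any field and $n\ge5$.*

1. *For every $D\ge2$ there is a system with $m=k=2$, $d=e=2D$ and $s=\binom{n-3+D}{D}$ such that $\operatorname{sd}(F)>se/4$.*
2. *There is a system with $m=k=2$ and $d,D<n$ such that $\operatorname{sd}(F)>2^{n-4}$.*

Thus for $k=2$, Theorem 3.1 is sharp up to an absolute constant once $s\ge n$.

**Remark 4.3.** The phenomenon also occurs for radical ideals. Let $D\ge 2$, take distinct $c_0,\dots,c_{D-1}\in K$, and consider the forms $\prod_{i\ge1}\prod_{j<\alpha_i}(y_i-c_jy_0)$ with $|\alpha|=D$. They generate the ideal of a finite union of lines through the origin [26]. Theorem 4.1 then applies to a reduced threefold with $k=2$.

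## 5 Computing and verifying a basis

### 5.1 Computing

We use the following version of Buchberger's algorithm.

1. Set $H=F$, with each element made monic. All pairs of elements are pending.
2. Select a pending pair of least degree, where the degree of a pair is that of the lcm of its leading terms.
3. Reduce its S-polynomial using a table of remainders of border terms (Lemma C.1). If the remainder is nonzero, make it monic, add it to $H$, and create the new pairs.
4. Repeat steps 2 and 3 until no pair is pending or $H$ contains a constant. Then interreduce.

The algorithm needs no knowledge of $D$, $s$, $m$ or $k$. We count field operations and operations on exponent vectors.

**Theorem 5.1.** *If $k\le1$, this algorithm computes $G$ in $r^{O(1)}(ne)^{O(n)}$ operations. If $k\ge2$, it takes $r^{O(1)}(ne)^{O(n)}s^{O(m)}$ operations. All implied constants are absolute.*

Put $N=(r+s)e^n$. Up to a factor depending only on $n$, this is the dense size of input and output together. The two bounds are at most $n^{O(n)}N^{O(1)}$ and $n^{O(n)}N^{O(m)}$.

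### 5.2 Verifying

Suppose now that a reduced Gröbner basis $G$ is supplied as a prediction. The parameters $s$, $D$ and $m$ refer to this prediction.

**Theorem 5.2.** *Fix a prime $p$ and assume ETH. No algorithm decides whether $\langle F\rangle=\langle G\rangle$ over $\mathbb F_p$ in time $\varphi(n)N^{o(m)}$ with $\varphi$ computable. This holds even if $G$ consists of monomials and $F=AG$ for a given matrix $A$ with entries of degree at most one.*

In the worst case, then, a prediction improves the exponent of Theorem 5.1 by at most a constant factor. Both theorems are proved in Appendix C.

## 6 Conclusion

Stable spans recover Gröbner bases in every dimension within a degree controlled by the input and the output. A swell that is superpolynomial in $n,d,D$ requires a singular locus of dimension at least two. In dimension two, a simple backward transform already produces it.

**Limitations and future work.** We treat only degree-compatible orders and do not bound coefficient growth over $\mathbb Q$. The exponential examples have exponentially many generators. We do not know whether $n^2d$ can be replaced by $O(nd)$, whether the factor $k-1$ is needed for large $k$, or whether $s^{O(m)}$ can be improved to $s^{O(k)}$.

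## Appendix A. Proofs of the upper bounds

In Sections A.1–A.4, $K$ is algebraically closed of characteristic $p>0$, and $q$ denotes a power of $p$. Section A.5 removes this assumption.

For a tuple $w=(w_1,\dots,w_s)$ of nonzero polynomials and $a\in R^s$, put
$$a\cdot w=\sum_j a_jw_j,\qquad \deg_w a=\max_j\deg(a_jw_j).$$
For a subspace $W\subseteq R$, put
$$\operatorname{Rel}_E(w,W)=\{a\in R^s:\ \deg_w a\le E,\ a\cdot w\in W\}.$$
If this space generates the module $R^s$, then $\deg w_j\le E$ for every $j$.

### A.1 A Euclidean argument on a curve

**Lemma A.1.** *Let $J=\langle u_1,\dots,u_c\rangle$ satisfy $\dim R/J\le1$. There is a constant $C$, depending only on $u_1,\dots,u_c$, with the following property. Let $W$ be $L$-stable and let $w$ be a tuple of nonzero polynomials of any length $s$. Suppose that*

1. *$u_iw_j\in W$ for all $i,j$;*
2. *$\operatorname{Rel}_E(w,W)$ generates $R^s$, where $E+C\le L$.*

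*Then $w_j\in W$ for all $j$.*

*Proof.* Give each element of $B=R/J$ the least degree of a representative. The associated graded ring is standard graded of dimension at most one. Hence there are a linear form $z$ and an integer $i_0\ge0$ such that $z:\operatorname{gr}_iB\to\operatorname{gr}_{i+1}B$ is bijective for $i\ge i_0$. Consequently,
$$B=K[z]\,B_{\le i_0},\qquad \deg(zb)=\deg b+1\ \text{ if }\deg b\ge i_0. \tag{A.1}$$
Division by a Gröbner basis of $J$ gives a constant $C_0\ge0$ such that every $h\in J$ can be written as $\sum b_iu_i$ with $\deg(b_iu_i)\le\deg h+C_0$. Set
$$C=i_0+C_0,\qquad E'=E+i_0,\qquad Q=\operatorname{Rel}_{E'}(w,W).$$
Assumption 1 and (2.1) give two properties.

- (a) $Q$ contains every $a$ with all entries in $J$ and $\deg_w a\le E'$.
- (b) If $a\in Q$ and $\deg h+\deg_w a\le E'$, then $ha\in Q$.

For $v\in B^s$, let $\deg v=\max_j(\deg v_j+\deg w_j)$. This is the least value of $\deg_w$ on a lift of $v$. Let $\overline Q$ be the image of $Q$ in $B^s$.

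By (a), a vector $a$ with $\deg_wa\le E'$ lies in $Q$ exactly when its class lies in $\overline Q$. Together with (b), this shows that $zv\in\overline Q$ whenever $v\in\overline Q$ and $\deg v<E'$. Assumption 2, (b) and (A.1) give $B^s=K[z]\overline Q$. Finally, since every $\deg w_j\le E$, (A.1) gives $\deg(zv)=\deg v+1$ whenever $\deg v\ge E'$.

Let $v\in B^s$ have degree at most $E'$. Write $v=\sum_{i=0}^t z^iv^{(i)}$ with $v^{(i)}\in\overline Q$ and $t$ minimal, and suppose $t\ge1$. If $\deg v^{(t)}=E'$, the last summand has degree $E'+t$, while $v$ and all other summands have smaller degree. This is impossible. So $\deg v^{(t)}<E'$, and $zv^{(t)}\in\overline Q$ can be absorbed into $v^{(t-1)}$. This contradicts minimality.

Hence $v\in\overline Q$. In particular, every unit vector lies in $Q$, which means $w_j\in W$. ∎

### A.2 Removing the constant

Every $h\in R$ has a unique expansion
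$$h=\sum_{\mu\in\{0,\dots,q-1\}^n}x^\mu\,(h_\mu)^q .$$
The maps $h\mapsto h_\mu$ are additive. Since the summands have disjoint supports,
$$(g^qh)_\mu=g\,h_\mu,\qquad |\mu|+q\deg h_\mu\le\deg h. \tag{A.2}$$

**Lemma A.2.** *Let $V$ be $\ell$-stable and put $L=q\ell+q-1$. Then*
$$V^{[q]}=\{h\in R_{\le L}:\ h_\mu\in V\text{ for all }\mu\}$$
*is $L$-stable. Moreover, $g^q\in V^{[q]}$ if and only if $g\in V$.*

*Proof.* The set is a subspace because $K$ is perfect, and the last assertion is immediate. Let $h\in V^{[q]}$ with $\deg h<L$. The components of $x_ih$ are the $h_\mu$ with $\mu_i<q-1$ and the $x_ih_\mu$ with $\mu_i=q-1$. In the second case, (A.2) gives
$$q-1+q\deg h_\mu<q\ell+q-1.$$
So $\deg h_\mu<\ell$, and $x_ih_\mu\in V$. ∎

**Proposition A.3.** *Let $V$ be $\ell$-stable and let $g=(g_1,\dots,g_s)$ be any tuple of nonzero polynomials. Let $u_1,\dots,u_c$ be nonzero polynomials whose common zeros have dimension at most one. Suppose that all $u_ig_j$ lie in $V$, that $\operatorname{Rel}_E(g,V)$ generates $R^s$, and that*
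$$\ell\ge E+\sum_i\deg u_i .$$
*Then $g_j\in V$ for all $j$.*

*Proof.* Take $C$ from Lemma A.1, choose $q>C$, and put $W=V^{[q]}$. Suppose some $g_j\notin V$, so that $g_j^q\notin W$. Choose $\alpha\in\{0,\dots,q-1\}^c$ maximal in the componentwise order such that not all of
$$w_j=u^\alpha g_j^q,\qquad j=1,\dots,s,$$
lie in $W$. We check the assumptions of Lemma A.1 with $q\ell$ in place of $E$.

If $\alpha_i<q-1$, then $u_iw_j\in W$ by maximality. If $\alpha_i=q-1$, then $u_iw_j$ is a multiple of $(u_ig_j)^q\in W$ and has degree at most $q\ell$. So it again lies in $W$.

For $a\in\operatorname{Rel}_E(g,V)$, put $a^{[q]}=(a_1^q,\dots,a_s^q)$. Then $\deg_w a^{[q]}\le q\ell$, and
$$a^{[q]}\cdot w=u^\alpha(a\cdot g)^q\in W .$$
These vectors generate $R^s$: express the unit vectors in terms of the vectors $a$, and raise each coordinate to the power $q$.

Since $q\ell+C\le q\ell+q-1$, Lemma A.1 puts every $w_j$ in $W$, a contradiction. ∎

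### A.3 Two consequences of the Frobenius expansion

**Lemma A.4.** *Let $h_1,\dots,h_t\in I$ be nonzero, and let $y\in K^n\setminus\operatorname{Sing}X$. There is a polynomial $u$ with $u(y)\ne0$ and $\deg u\le nd$ such that $uh_j\in V_{\deg h_j+nd}(F)$ for all $j$.*

*Proof.* If $y\notin X$, take an element of $F$ that does not vanish at $y$.

Otherwise, renumber so that $f_1,\dots,f_c$ generate $I$ at $y$ and have independent differentials there. Here $1\le c\le n$. Affine coordinate changes preserve (2.1). We may therefore assume that $y=0$ and that $f_i=x_i+(\text{terms of degree}\ge2)$ for $i\le c$. Choose $v$ with $v(0)\ne0$ and
$$vh_j=\sum_{i\le c}b_{ij}f_i\qquad\text{for all }j.$$
Take $q$ larger than the degrees of $v$ and of all $b_{ij}$. Put
$$P=v\,(f_1\cdots f_c)^{q-1},\qquad x^\mu=(x_1\cdots x_c)^{q-1},\qquad u=P_\mu .$$
The lowest-degree form of $P$ is $v(0)x^\mu$, so $u(0)^q=v(0)\neq0$. Also $\deg P<q(cd+1)$, so $\deg u\le cd$ by (A.2).

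Next,
$$Ph_j^q=\sum_{i\le c}f_i^qH_{ij},\qquad H_{ij}=b_{ij}\,h_j^{q-1}\prod_{i'\le c,\ i'\ne i}f_{i'}^{q-1}.$$
Taking $\mu$-components gives $uh_j=\sum_i f_i\,(H_{ij})_\mu$. We have $\deg H_{ij}<q(\deg h_j+(c-1)d+1)$. By (A.2), each summand has degree at most $\deg h_j+cd$. ∎

The next lemma is used only for Theorem 5.1.

**Lemma A.5.** *If $h\in I$ and $\deg h\le e$, then $h^{n+2}\in V_{(n+2)e}(F)$.*

*Proof.* Let $P_j$ be the span of all products of $j$ elements of $F$. The algebra $\bigoplus_jP_jT^j\subseteq R[T]$ is standard graded of dimension at most $n+1$. By Noether normalization, there are $f'_0,\dots,f'_n\in P_1$ and $C\ge0$ such that $P_{j+1}=\sum_if'_iP_j$ for $j\ge C$.

Write $h=\sum b_if_i$, and choose $q$ larger than $C$ and all $\deg b_i$. Put $\ell=(n+2)e$, $W=V_\ell(F)^{[q]}$ and $M=(n+2)q$.

The space $P_M$ is spanned by products of an element of $P_C$ with $M-C\ge(n+1)q$ factors $f'_i$. Each such product is a multiple of some $(f'_i)^q\in W$ and has degree at most $q\ell$. Hence $P_M\subseteq W$.

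Suppose that $h^jP_{M-j}\subseteq W$ for some $j<M$. For $v\in P_{M-j-1}$,
$$h^{j+1}v=\sum_ib_i\,(h^jf_iv).$$
Each summand has degree at most $q\ell+q-1$, so it lies in $W$. By induction $h^M\in W$, and Lemma A.2 gives $h^{n+2}\in V_\ell(F)$. ∎

### A.4 Proofs of Theorems 3.1 and 3.3 in positive characteristic

We use a standard cutting argument. Let $U_2,\dots,U_n$ be linear spaces of polynomials such that the common zeros of $U_j$ have dimension less than $j$. Then there are nonzero $u_j\in U_j$ whose common zeros have dimension at most one.

Indeed, choose $u_n,u_{n-1},\dots,u_2$ in turn. When $u_j$ is chosen, the previous choices cut out a set of dimension at most $j$. The elements of $U_j$ vanishing on a given $j$-dimensional component form a proper subspace. Since $K$ is infinite, we can avoid these finitely many subspaces. For $n=1$ there is nothing to choose.

*Proof of Theorem 3.1.* Let $V=V_{\ell_0}(F)$ and $g=(g_1,\dots,g_s)$.

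Division by $G$ gives $f_i=A_i\cdot g$ with $\deg_gA_i\le d$. By Schreyer's theorem [25, Theorem 15.10], the standard representations of the S-polynomials give generators of the syzygies of $g$. These have $\deg_g\le2D$. Let $\Phi$ be the matrix whose rows are these syzygies and the $A_i$. All its rows lie in $\operatorname{Rel}_e(g,V)$.

The rows generate $R^s$. Indeed, for $a\in R^s$ write $a\cdot g=\sum b_if_i$. Then $a-\sum b_iA_i$ is a syzygy.

For $2\le j\le n$, define $U_j$ as follows.

- **If $j>m$,** take the span of $F$. Its zero set is $X$, and its elements have degree at most $d$. Their products with the $g_i$ lie in $V_{e+d}(F)$.
- **If $k<j\le m$,** take the span of the polynomials given by Lemma A.4 for $g_1,\dots,g_s$, as $y$ varies. Its zero set lies in $\operatorname{Sing}X$, and its elements have degree at most $nd$. Their products with the $g_i$ lie in $V_{e+nd}(F)$.
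- **If $j\le k$,** take the span of the $s\times s$ minors of $\Phi$. These have degree at most $se$. They have no common zero, because the rows generate $R^s$. Every entry of $\Phi g$ lies in $F\cup\{0\}$, so by Cramer's rule their products with the $g_i$ lie in $V_{se}(F)$.

In each case that occurs, the stated space is contained in $V$. The cutting argument gives $u_2,\dots,u_n$ with $u_jg_i\in V$ and
$$\sum_j\deg u_j\le(n-1)d+(m-1)^+nd+(k-1)^+se=\ell_0-e .$$
Proposition A.3 with $E=e$ gives $G\subseteq V$. ∎

*Proof of Theorem 3.3.* Put $E=\deg h+nd$, $\ell=\deg h+n^2d$ and $V=V_\ell(F)$. Apply Lemma A.4 to $h$ at every point of $K^n$. The resulting polynomials lie in $\operatorname{Rel}_E((h),V)$. They have no common zero, so they generate $R$.

Let $U_j$ be their span for $j\le m$, and the span of $F$ for $j>m$. The cutting argument gives $u_2,\dots,u_n$ with $u_jh\in V$ and $\sum\deg u_j\le\rho\le\ell-E$. Proposition A.3 gives $h\in V$. ∎

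### A.5 Arbitrary fields

Theorems 3.1 and 3.3 and Lemma A.5 each assert that a certain $h\in I\cap R_{\le\ell}$ lies in $V=V_\ell(F)$, where $\ell\ge d$. The space $V\otimes\overline K$ is $\ell$-stable and meets $R$ in $V$. The basis $G$ is unchanged by field extension. We may thus assume $K=\overline K$, which settles positive characteristic.

In characteristic zero, suppose that $h\notin V$. Record the following finite data.

1. Take a basis $v_1,v_2,\dots$ of $V$ with distinct leading terms, and $h'\in h+V$ whose leading term differs from all of these. Record the expansions in this basis of $h-h'$, of the $f_i$, and of the $x_iv_j$ with $\deg v_j<\ell$.
2. Record identities expressing $F$ and $G$ in terms of each other, and standard representations of the S-polynomials of $G$. Also record an identity for the ideal membership assumed in the statement.
3. Cover the smooth locus of $X$ by finitely many open sets $X\cap\{w\ne0\}$ of the following kind. For some $S\subseteq F$, the polynomial $w$ is a multiple of an $|S|\times|S|$ Jacobian minor of $S$, and $wF\subseteq\langle S\rangle$. Record these identities. The ideal generated by $F$ and these $w$ has zero set $\operatorname{Sing}X$. Record a Gröbner basis of it, certified as in item 2.

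Let $\Lambda\subset K$ be the ring generated by all coefficients that occur and the inverses of the nonzero ones. Reduce modulo a maximal ideal of $\Lambda$. The residue field is finite.

By item 2, $G$ reduces to the reduced Gröbner basis of the new ideal, with the same leading terms. So $s$, $D$ and $m$ are unchanged. By item 3, the new scheme is smooth outside a set of dimension $k$, so $k$ does not increase. By item 1, the reduced $v_j$ span an $\ell$-stable space containing the reduction of $F$ but not that of $h$. This contradicts the result in positive characteristic. ∎

## Appendix B. Proofs for the backward transform

*Proof of Theorem 4.1.* Write $F=AG$. At any point $\xi\in\overline K^2$, the matrix $A(\xi)$ represents multiplication by the nonzero polynomial $\xi_1^b+T+\xi_2^bT^2$ on polynomials in $T$ of degree less than $s$. It therefore has rank $s$. So the maximal minors of $A$ generate the unit ideal, and Cramer's rule shows that the two ideals are equal.

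Put $c=\lfloor s/2\rfloor$, $\theta=bc-1$ and $\ell=D+b+\theta$. For $h_i\in K[x_1,x_2]$,
$$\sum_{i=1}^{s+2}h_if_i=\sum_{j=1}^s\bigl(x_1^bh_j+h_{j+1}+x_2^bh_{j+2}\bigr)g_j .$$
We claim that
$$\deg\sum_ih_if_i=D+b+\theta'\qquad\text{whenever }0\le\theta':=\max_i\deg h_i\le\theta. \tag{B.1}$$
Otherwise, the degree-$\theta'$ parts $\hat h_i$ satisfy $x_1^b\hat h_j=-x_2^b\hat h_{j+2}$ for $1\le j\le s$. Iterating gives $x_1^{bc}\hat h_j=\pm x_2^{bc}\hat h_{j+2c}$ for $j=1,2$. So $x_2^{bc}$ divides $\hat h_1$ and $\hat h_2$. Since $\theta'<bc$, both vanish. The recurrence then makes every $\hat h_i$ vanish, a contradiction.

Now let
$$W=\Bigl\{\sum_ih_if_i:\ h_i\in K[x_1,x_2]_{\le\theta}\Bigr\}\ \oplus\ \bigl(\langle y\rangle^{D+1}\cap R_{\le\ell}\bigr).$$
The two summands involve disjoint sets of terms. So if an element of $W$ has degree less than $\ell$, both of its parts do. By (B.1), multiplying it by $x_1$ or $x_2$ keeps it in $W$. Multiplying it by a $y$-variable sends it into the second summand.

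Thus $W$ is $\ell$-stable and contains $F$. By (B.1), it contains no polynomial of degree $D$. Hence $g_1\notin V_\ell(F)$, and
$$\operatorname{sd}(F)\ge\ell+1=D+b(c+1)>D+bs/2 .\qquad∎$$

*Proof of Corollary 4.2.* Let $G$ consist of all monomials of degree $D\ge2$ in $y_1,\dots,y_{n-2}$. Then $X$ is supported on a plane and is nowhere reduced, so $m=k=2$. For the first assertion, take $b=D$. For the second, take $b=1$ and $D=n-3$, so that $s=\binom{2n-6}{n-3}\ge2^{n-3}$. ∎

## Appendix C. Proofs of the complexity results

### C.1 Proof of Theorem 5.1

Let $H$ be a finite set of monic nonconstant polynomials. A term is *standard* if it is not divisible by any element of $\mathrm{LT}(H)$. A *border term* is a nonstandard term of the form $x_io$ with $o$ standard.

A *remainder* of $f$ is a combination $f'$ of standard terms such that $f-f'$ is a linear combination of products $th$, where $t$ is a term, $h\in H$ and $\mathrm{LT}(th)\preceq\mathrm{LT}(f)$. The following tabulation is the device used in [23].

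**Lemma C.1.** *Suppose that there are at most $\sigma$ standard terms of degree at most $\lambda$, and that each element of $H$ has at most $\sigma$ terms. If $f\in R_{\le\lambda}$ has at most $2\sigma$ terms, a remainder of $f$ can be computed in a number of operations polynomial in $n,\lambda,\sigma,|H|$.*

*Proof.* Suppose remainders are known for all border terms $\preceq\tau$. Then a remainder of the term $\tau$ can be built one variable at a time. Indeed, if $\tau=x_i\tau'$ and $\sum c_oo$ is a remainder of $\tau'$, each $x_io$ is $\preceq\tau$ and is either standard or a border term.

Process the at most $n\sigma$ border terms of degree at most $\lambda$ in increasing order. Each equals $\mathrm{LT}(th)$ for some $t$ and $h$. The other terms of $th$ are smaller, so their remainders can be computed from earlier entries. This fills the table. Finally, apply the first step to the terms of $f$. ∎

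*Proof of Theorem 5.1.* Let $\ell\ge d$, and consider a moment when no pending pair has degree at most $\ell$. Let $W$ be the span of the products $th$ of degree at most $\ell$, with $h\in H$.

The usual proof of Buchberger's criterion applies to $W$. It rewrites a cancellation at a term $\tau$ using only pairs whose lcm divides $\tau$, and those pairs have all been treated. So every nonzero $w\in W$ is a combination of products with $\mathrm{LT}(th)\preceq\mathrm{LT}(w)$. It follows that $W$ is $\ell$-stable, and that
$$\mathrm{LT}(v)\in\langle\mathrm{LT}(H)\rangle\qquad\text{for all nonzero }v\in V_\ell(F). \tag{C.1}$$
In particular, (C.1) holds whenever a pair of degree greater than $\ell$ is selected.

By Theorem 3.1, pairs of degree greater than $\ell_0$ have remainder zero. Hence all elements of $H$ have degree at most $\ell_0$, and all pairs have degree at most $2\ell_0$. The new elements of $H$ have distinct leading terms.

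If $k\le1$, then $\ell_0\le(ne)^{O(1)}$. Take $\sigma=(2\ell_0+1)^n$, which bounds the number of terms that can occur.

If $k\ge2$, put $\ell_1=(n+2)e$ and
$$\sigma=2^n(\ell_1+1)^n(2\ell_0+1)^m=(ne)^{O(n)}s^{O(m)} .$$
There are at most $\sigma$ terms of degree at most $\ell_1$. Once a pair of degree greater than $\ell_1$ is selected, Lemma A.5 and (C.1) give $\mathrm{LT}(g)^{n+2}\in\langle\mathrm{LT}(H)\rangle$ for every $g\in G$.

Since $\dim R/\langle\mathrm{LT}(G)\rangle=m$, every set of $m+1$ variables contains the support of some $\mathrm{LT}(g)$. From that moment on, a standard term therefore has at most $m$ exponents that are $\ge(n+2)D$. So at most $\sigma$ standard terms of degree at most $2\ell_0$ remain.

In both cases $|H|\le r+2\sigma$, and Lemma C.1 applies with this $\sigma$ to every pair and to the final interreduction. There are at most $|H|^2$ pairs. The total cost is polynomial in $r,n,\ell_0,\sigma$, as claimed. ∎

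### C.2 Proof of Theorem 5.2

We use the following theorem of Chen, Huang, Kanj and Xia [24]. Under ETH, no algorithm decides whether a graph on $\nu$ vertices has a clique of size $\kappa$ in time $\psi(\kappa)\nu^{o(\kappa)}$ with $\psi$ computable.

**From a graph to equations.** Let $\kappa\ge2$. Assign to the vertices $a$ distinct monic irreducible polynomials $\pi_a\in\mathbb F_p[T]$ of degree $O(\log\nu)$. These can be listed in polynomial time. Put $\Pi=\prod_a\pi_a$, $\Pi_a=\Pi/\pi_a$ and $\delta=\deg\Pi$. In variables $x_1,\dots,x_\kappa$, consider the equations
$$\Pi(x_i)=0\quad(1\le i\le\kappa),\qquad \Pi_a(x_i)\,\Pi_b(x_j)=0\quad(i<j), \tag{C.2}$$
where $(a,b)$ runs over all ordered pairs of equal or nonadjacent vertices. At a root of $\pi_{a'}$, the polynomial $\Pi_a$ is nonzero exactly when $a=a'$. So (C.2) is solvable over $\overline{\mathbb F}_p$ exactly when the graph has a $\kappa$-clique.

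**From equations to a prediction.** The equations (C.2) are supported on the order ideal
$$\mathcal O=\{x_i^\alpha x_j^\beta:\ i<j,\ 0\le\alpha,\beta\le\delta\},\qquad |\mathcal O|\le\kappa^2(\delta+1)^2 .$$
Let $D\ge1$ be least with $\binom{D+\kappa}{\kappa}\ge|\mathcal O|$. Then $D\le\kappa|\mathcal O|^{1/\kappa}$. Let $G$ consist of all monomials of degree $D$ in new variables $y_0,\dots,y_\kappa$. Choose distinct elements $g_\tau\in G$ for $\tau\in\mathcal O$. Let $F$ consist of

- $g_{x_i\tau}-x_ig_\tau$, whenever $\tau$ and $x_i\tau$ lie in $\mathcal O$;
- $\sum_\tau c_\tau g_\tau$, for each equation $\sum_\tau c_\tau\tau=0$ in (C.2);
- the elements of $G$ not of the form $g_\tau$.

Then $F=AG$, where $A$ has entries of degree at most one in $\mathbb F_p[x]$.

Comparing parts of $y$-degree $D$ shows that $\langle F\rangle=\langle G\rangle$ exactly when the rows of $A$ generate $\mathbb F_p[x]^s$. This holds exactly when $A(\xi)$ is injective for all $\xi\in\overline{\mathbb F}_p^{\,\kappa}$.

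A kernel vector $z$ of $A(\xi)$ satisfies $z_\tau=\tau(\xi)z_1$ for $\tau\in\mathcal O$, and its other coordinates vanish. So a nonzero kernel vector exists exactly when $\xi$ solves (C.2). The prediction is therefore correct exactly when the graph has no $\kappa$-clique.

**Size.** We have $n=2\kappa+1$, $m=\kappa$ and $e=2D$. Hence
$$s\le e^n\le(2\kappa)^{2\kappa+1}|\mathcal O|^3,\qquad r\le s+\kappa|\mathcal O|+\kappa+\kappa^2\nu^2 .$$
So $N$ and the construction time are at most a computable function of $\kappa$ times $\nu^{O(1)}$. A verifier running in time $\varphi(n)N^{o(m)}$ would contradict the quoted theorem. ∎
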